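\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\def\mB{\mathcal{B}}
\def\mF{\mathcal{F}}
\def\mQ{\mathcal{Q}}
\def\mW{\mathcal{W}}
\def\mX{\mathcal{X}}
\def\bbC{\mathbb{C}}
\def\bbQ{\mathbb{Q}}
\def\eps{\epsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\quo}{\operatorname{quo}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}

\begin{document}

\title[Lower Bounds for Quasi-Optimal Tensor Approximations]
{Lower Bounds for Quasi-Optimal Low Rank Tensor Approximations}
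\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A69, 15A27, 68Q17}
\keywords{tensor, rank, approximation, generating polynomial,
commuting matrices, NP-hardness}

\begin{abstract}
An $n\times n\times 3$ tensor with slices $I,A,B$ is a limit of rank-$n$
tensors exactly when $A$ and $B$ commute. We show that its distance to the
rank-$n$ tensors is nevertheless hard to estimate. Unless
$\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm finds a rank-$n$
approximation with error $2^{\mathrm{poly}(n)}\eps^{\alpha}$ whenever one
with error below $\eps$ exists. This holds for every fixed $\alpha>0$, and
even for $\alpha=n^{-1/2+\eta}$ with fixed $\eta>0$. The distance from a
pair of matrices to the commuting pairs is equally hard. If NP is not in
subexponential time, the best quasi-optimality constant that depends only on
$n$ and is attainable in polynomial time is doubly exponential in a power
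of $n$.
\end{abstract}

\maketitle

\section{Introduction}

Consider a tensor $\mF\in\bbC^{n_1\times\cdots\times n_m}$ with
$n_1\ge\cdots\ge n_m$. Its rank is the least $r$ for which one can write
\[
\mF=\sum_{i=1}^r v^{i,1}\otimes\cdots\otimes v^{i,m},
\qquad v^{i,j}\in\bbC^{n_j}.
\]
The optimal error of a rank-$r$ approximation, in the Hilbert-Schmidt norm, is
\[
\dist_r(\mF)\coloneqq\inf\{\|\mF-\mX\| : \rank(\mX)\le r\}.
\]
The infimum need not be attained \cite{dSL08}. A method is called
quasi-optimal if its error is within a constant factor of the error of a
best, or nearly best, approximation.

Nie, Wang and Zheng \cite{NWZ} gave such a method for the ranks
$r\le\min(n_1,\,n_2\cdots n_m/n_3)$, extending the work \cite{Nie17} on
symmetric tensors. It computes \emph{generating matrices} by linear least
squares, diagonalizes a generic combination of them, and then solves for the
remaining vectors. Suppose $\mF$ is at distance $\eps$ from a rank-$r$ tensor
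that satisfies four nondegeneracy conditions. By \cite[Theorem~5.2]{NWZ}, the
error of the method is $O(\eps)$ once $\eps$ is small enough. The constant and
the meaning of ``small enough'' depend on the tensor. We ask whether this
dependence can be removed, by this method or by any other efficient one.

Two kinds of lower bounds are relevant. The first kind concerns particular
algorithms. Pencil-based decomposition methods are numerically unstable
\cite{BBV19}, and the approximation factor of the higher order SVD (HOSVD)
is tight \cite{FG25}. The second kind concerns complexity. Tensor rank is
NP-hard to compute \cite{Has90,HL13} and hard to approximate
\cite{SWZ19,Swe18}. As noted in \cite{SWZ19}, this rules out approximation
algorithms that must be exact on all tensors of rank $r$. That argument puts
the difficulty at distance zero. Best rank-$1$ approximation is NP-hard as
well \cite{HL13}, but the HOSVD solves it within the factor $\sqrt m$. We know
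of no earlier result that excludes a large factor for tensors on which
distance zero is easy to recognize.

\subsection*{Contributions}

We study $n\times n\times 3$ tensors with slices $I,A,B$, where $A$ and $B$
have spectral norm at most $2$, and we take $r=n$. Here the least squares
step of \cite{NWZ} has the identity as its coefficient matrix, and the
generating matrices are $A$ and $B$. Moreover, $\dist_n(\mF)=0$ if and only if
$AB=BA$. This follows from \cite{MT55,Str83}; see \cite{GKO26} for a recent
quantitative treatment of the commuting case.

Our main result, Theorem~\ref{thm:main}, says that for fixed $\kappa\ge1$ and
$0<\eta<1/2$ it is NP-hard to distinguish
\[
\dist_n(\mF)<\eps
\qquad\text{from}\qquad
\dist_n(\mF)>2^{n^{\kappa}}\,\eps^{\,n^{-1/2+\eta}},
\]
even if $\eps\le 2^{-n^\kappa}$. So, unless $\mathrm{P}=\mathrm{NP}$, the
bound $O(\eps)$ cannot be made uniform with a constant $2^{\mathrm{poly}(n)}$,
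even after $\eps$ is replaced by $\eps^\alpha$ for a fixed $\alpha>0$. The
theorem also covers the distance to commuting pairs, and every fixed format
$n\times n\times n_3\times\cdots\times n_m$ with $n_3\cdots n_m\ge3$. With
only two slices the HOSVD gives the factor $\sqrt2$, so the number of slices
is the least possible.

We then locate the best constant that depends on $n$ alone. Given an upper
bound $\eps>\dist_n(\mF)$, the error $2^{2^{n^3}}\eps$ is attainable in
polynomial time. If NP is not in subexponential time, then
$2^{2^{n^\gamma}}\eps$ is not, for some $\gamma>0$. The construction also
gives examples that need no complexity assumption. For infinitely many $n$,
neither the commutator of the generating matrices nor the singular values of
the flattenings bound $\dist_n$ with H\"older exponent $\sqrt{72/n}$. In
contrast, Hermitian pairs obey a commutator bound with exponent $1/2$ in all
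dimensions \cite{KS16}.

Section~\ref{sec:pre} collects notation and two elementary facts.
Section~\ref{sec:gp} relates commuting pairs to polynomial matrices with zero
product. Section~\ref{sec:red} contains the reduction and its error analysis.
The lower bounds are derived in Section~\ref{sec:low}, the examples are in
Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminary}
\label{sec:pre}

\subsection*{Notation}
We write $\|\cdot\|$ for the Hilbert-Schmidt norm, $\|\cdot\|_2$ for the
spectral norm, and $[A,B]=AB-BA$. The unit vectors are $e_i$, and $\one$ is
the vector of ones. A semicolon stacks blocks vertically. Degree means total
degree.

Let $\mW$ be the algebra of complex power series in $x,y$ with absolutely
summable coefficients. For a matrix $Z$ over $\mW$, let $|Z|$ be the sum of the
moduli of all coefficients of all entries. This norm is complete and
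$|ZZ'|\le|Z||Z'|$. The operator norm that it induces is denoted
$\|\cdot\|_1$. On constant $n\times n$ matrices, $\|\cdot\|_1$ and $\|\cdot\|$
differ by a factor at most $\sqrt n$.

Inputs of algorithms are rational and written in binary. A tensor of rank at
most $n$ is output as a list of decomposing vectors over $\bbQ(\sqrt{-1})$.

\subsection{Tensors with two generating matrices}

Fix $m\ge3$ and $n_3\ge\cdots\ge n_m\ge2$ with $n_3\cdots n_m\ge3$. For
$A,B\in\bbC^{n\times n}$, we define
$\mF(A,B)\in\bbC^{n\times n\times n_3\times\cdots\times n_m}$ by its
$n\times n$ slices. If $m=3$, the first three slices are $I,A,B$. If $m\ge4$,
the slices with labels
\[
(1,1,1,\ldots,1),\quad (2,1,1,\ldots,1),\quad
(1,2,1,\ldots,1),\quad (2,2,1,\ldots,1)
\]
are $I,A,B,AB$. All other slices are zero. Put
\[
\Delta(A,B)\coloneqq\min\big\{(\|A-A'\|^2+\|B-B'\|^2)^{1/2} :
A'B'=B'A'\big\}.
\]
The theorem of Motzkin and Taussky \cite{MT55} states that every commuting
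pair of complex matrices is a limit of simultaneously diagonalizable pairs.

\begin{lemma}\label{lem:tensor}
Let $\|A\|_2,\|B\|_2\le2$ and $\Delta=\Delta(A,B)$. Then
$\dist_n\mF(A,B)\ge\min(1/2,\Delta/6)$. If $\Delta\le1$, then
$\dist_n\mF(A,B)\le6\Delta$.
\end{lemma}
\begin{proof}
Suppose $\rank(\mX)\le n$ and $\|\mF(A,B)-\mX\|=\eps<1/2$. Let
$X_1=I+E_1$, $X_2=A+E_2$, $X_3=B+E_3$ be the corresponding slices of $\mX$.
We have $X_i=UD_iV^T$ with square $U,V$ and diagonal $D_i$. Since
$\|X_1^{-1}\|_2\le2$, the matrices $A'=X_2X_1^{-1}$ and $B'=X_3X_1^{-1}$ exist,
and they commute. From $A'-A=(E_2-AE_1)X_1^{-1}$ and the similar identity for
$B$, we get
\[
\Delta^2\le4(\|E_2\|+2\|E_1\|)^2+4(\|E_3\|+2\|E_1\|)^2\le36\eps^2 .
\]
Conversely, let $(A',B')$ be a nearest commuting pair. A simultaneously
diagonalizable pair gives a tensor of rank at most $n$, so
$\dist_n\mF(A',B')=0$. If $\Delta\le 1$, then $\|AB-A'B'\|\le5\Delta$, and
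hence $\|\mF(A,B)-\mF(A',B')\|\le6\Delta$.
\end{proof}

The excluded format $n\times n\times2$ is easy. Project its first two modes
onto their $r$ leading singular vectors, as in the HOSVD \cite{DDV00}. The
error is at most $\sqrt2\,\dist_r$. The result is a limit of rank-$r$ tensors,
because a generic $r\times r\times2$ tensor has rank $r$.

\subsection{A homogeneous bilinear system}

An instance of \textsc{Partition} is a vector $c=(c_1,\ldots,c_k)$ of positive
integers. A solution is a vector $\xi\in\{\pm1\}^k$ with $\xi_1=1$ and
$c^T\xi=0$. Deciding solvability is NP-complete \cite{Karp72}. Encodings of
such problems by bilinear equations are standard (see \cite{HL13}). We need
one that is stable and allows polynomial unknowns.

Let $\mu=k(k+1)/2$, and let $H_0,\ldots,H_{\mu-1}$ be the matrices of the
bilinear forms
\[
u_iw_j-u_jw_i\ \ (i<j),\qquad u_iw_i-u_1w_1\ \ (i\ge2),\qquad (c^Tu)\,w_1 .
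\]
For an integer $N\ge1$, define
\begin{equation}\label{def:G}
G(x)\coloneqq\sum_{l=0}^{\mu-1}x^{(2N+1)l}H_l .
\end{equation}
Every solution $\xi$ satisfies $\xi^TG\xi=0$.

\begin{lemma}\label{lem:bilinear}
Suppose $c$ has no solution, and let $\bar c=c_1+\cdots+c_k$. Then all
$u,w\in\bbC[x,y]^k$ of degree at most $N$ satisfy
\[
|u^TGw|\ \ge\ \frac{|u|\,|w|}{10\,\bar c\,k^2\,16^N}.
\]
\end{lemma}
\begin{proof}
First let $u,w$ be constant, with $\max_i|u_i|=\max_j|w_j|=1$. We claim that
$\delta\coloneqq\max_l|u^TH_lw|\ge1/(10\bar c)$. Suppose not, and put
$Z_{ij}=u_iw_j$. Choose $i,j$ with $|Z_{ij}|=1$. Then
$|Z_{ii}Z_{jj}|=|Z_{ij}Z_{ji}|\ge1-\delta$, so
$|Z_{11}|\ge1-2\delta\ge1/2$. For every $i$, the identity
$Z_{i1}Z_{1i}=Z_{11}Z_{ii}$ gives $|Z_{i1}^2-Z_{11}^2|\le2\delta$. One of the
numbers $|Z_{i1}\pm Z_{11}|$ is at least $1/2$. Hence there are signs $\xi_i$,
with $\xi_1=1$, such that $|Z_{i1}-\xi_iZ_{11}|\le4\delta$. The last form now
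gives $|c^T\xi|/2\le\delta+4\bar c\delta<1/2$. So $c^T\xi=0$, a contradiction.

Now let $u,w$ be polynomial. We use the Mahler measure $M(p)$, the geometric
mean of the modulus of $p$ on the unit torus. It is multiplicative, and
$M(p)\ge4^{-N}|p|$ if $p\in\bbC[x,y]$ has degree at most $N$ \cite{Mah62}.
Choose entries with $|u_i|\ge|u|/k$ and $|w_j|\ge|w|/k$. At some point of the
torus, $u_iw_j$ has modulus at least $16^{-N}|u||w|/k^2$. Apply the claim at
that point. The norm of a polynomial bounds its values on the torus, so some
$|u^TH_lw|$ is at least the asserted bound. Finally,
$|u^TGw|=\sum_l|u^TH_lw|$, because each $u^TH_lw$ has degree at most $2N$.
\end{proof}

\section{Generating Polynomials for Matrix Pairs}
\label{sec:gp}

We describe a pair of matrices by polynomial relations, which play the role
of the generating polynomials in \cite{Nie17,NWZ}. It is classical that the
multiplication matrices of such relations commute when their syzygies lift
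(see \cite[Chapter~15]{Eis95} and \cite{Mou99}). Division in a Banach algebra
of power series is also classical \cite{Gra72}. We prove the quantitative
versions that we need.

Fix positive integers $a_v,b_v$ for $v=1,\ldots,\nu$, and let
$n=\sum_va_vb_v$. Denote
\[
D_x=\diag(x^{a_v}),\quad D_y=\diag(y^{b_v}),\quad
\Phi_0=\bbm D_x& D_y\ebm,\quad \Psi_0=\bbm D_y\\-D_x\ebm .
\]
Let $\mB\subset\mW^\nu$ be the span of the $x^iy^je_v$ with $i<a_v$ and
$j<b_v$. We identify $\mB$ with $\bbC^n$ by this basis. Let $\mQ$ consist of
the $(w';w'')\in\mW^{2\nu}$ such that each $w''_v$ involves only powers $x^i$
with $i<a_v$. By sorting monomials, each $p\in\mW^\nu$ is uniquely
\[
p=\Phi_0\quo_0(p)+\rem_0(p),\qquad \quo_0(p)\in\mQ,\quad\rem_0(p)\in\mB,
\]
and $|\quo_0(p)|+|\rem_0(p)|=|p|$.

Let $\Phi=\Phi_0+E$ with $|E|\le1/2$. The operator
$(q,b)\mapsto\Phi q+b$ on $\mQ\oplus\mB$ is then invertible. So each $p$ is
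uniquely $\Phi\quo_\Phi(p)+\rem_\Phi(p)$ with components in $\mQ$ and $\mB$,
where
\begin{equation}\label{eq:division}
\quo_\Phi=\quo_0\,(1+E\quo_0)^{-1},\qquad
\rem_\Phi=\rem_0\,(1+E\quo_0)^{-1}.
\end{equation}
Both operators have norm at most $2$. For two such matrices,
\begin{equation}\label{eq:lip}
\|\rem_\Phi-\rem_{\Phi'}\|_1\le4|\Phi-\Phi'| .
\end{equation}
Define the $n\times n$ matrices $A_\Phi,B_\Phi$ by
\[
A_\Phi\,p=\rem_\Phi(xp),\qquad B_\Phi\,p=\rem_\Phi(yp)\qquad(p\in\mB).
\]
For $\Phi=\Phi_0$ we get commuting shift matrices $A_0,B_0$. They have norm at
most $1$ for $\|\cdot\|_1$ and $\|\cdot\|_2$, and $A_0^n=B_0^n=0$.

\begin{lemma}\label{lem:comm}
If $|\Phi-\Phi_0|\le1/2$ and $|\Psi-\Psi_0|\le1/2$, then
$\|[A_\Phi,B_\Phi]\|_1\le16\,|\Phi\Psi|$.
\end{lemma}
\begin{proof}
For $w=(w';w'')\in\mW^{2\nu}$, let $\pi(w)_v$ be minus the quotient of $w''_v$
by $x^{a_v}$. Then $\|\pi\|_1\le1$, the kernel of $\pi$ is $\mQ$, and
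$\pi(\Psi_0\chi)=\chi$. The equation
$\chi+\pi((\Psi-\Psi_0)\chi)=\pi(w)$ has a solution with $|\chi|\le2|w|$, and
then $w-\Psi\chi\in\mQ$. Therefore
\[
|\rem_\Phi(\Phi w)|=|\rem_\Phi(\Phi\Psi\chi)|\le4|\Phi\Psi||w| .
\]
For $p\in\mB$ we have
$A_\Phi B_\Phi p=\rem_\Phi(xyp)-\rem_\Phi(\Phi\,x\quo_\Phi(yp))$. The last term
has norm at most $8|\Phi\Psi||p|$. The same holds for $B_\Phi A_\Phi p$.
\end{proof}

The next lemma is a converse. It applies to every nearby commuting pair, with
no assumption on its structure.

\begin{lemma}\label{lem:lift}
Let $|\Phi-\Phi_0|\le\beta$ and $|\Psi-\Psi_0|\le1/2$. Suppose $A,B$ commute,
$\|A-A_\Phi\|_1\le\delta$, $\|B-B_\Phi\|_1\le\delta$, and
$\beta+\delta\le1/(200n^2)$. Then there are matrices $\tilde\Phi,\tilde\Psi$
over $\mW$ with $\tilde\Phi\tilde\Psi=0$ and
\[
|\tilde\Phi-\Phi|+|\tilde\Psi-\Psi|\le504\,n^3(\delta+\beta^2)+2|\Phi\Psi| .
\]
\end{lemma}
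\begin{proof}
Put $\delta_1=\delta+4\beta$, so $n\delta_1\le1/16$. By \eqref{eq:lip}, both
$A$ and $A_\Phi$ are within $\delta_1$ of $A_0$. For $i\le n$ we get
$\|A^i-A_0^i\|_1\le(1+\delta_1)^n-1\le2n\delta_1$. As $A_0^n=0$, it follows
that $\|A^i-A_0^i\|_1\le3n\delta_1$ and $\|A^i\|_1\le9/8$ for all $i$. The same
holds for $B$. Hence the map
\[
\ev:\mW^\nu\to\mB,\qquad \ev(p)=\sum_vp_v(A,B)\,e_v,
\]
is well defined. Since $\rem_0(x^iy^je_v)=A_0^iB_0^je_v$, it satisfies
$\|\ev-\rem_0\|_1\le8n\delta_1\le1/2$. So its restriction to $\mB$ has an
inverse of norm at most $2$. The kernel of $\ev$ is a $\mW$-submodule, because
$A$ and $B$ commute.

Consider the $v$th column $\phi=x^{a_v}e_v+\psi$ of $\Phi$. The unit vectors
of $\mW^{2\nu}$ lie in $\mQ$, so $\rem_\Phi(\phi)=0$. Thus
$A_\Phi^{a_v}e_v=\rem_\Phi(x^{a_v}e_v)=-\rem_\Phi(\psi)$, and
\[
|\ev(\phi)|=\big|(A^{a_v}-A_\Phi^{a_v})e_v+(\ev-\rem_\Phi)(\psi)\big|
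\le2n\delta+9n\delta_1|\psi| .
\]
The last $\nu$ columns are treated in the same way, with $B$. Summing over the
$2\nu\le2n$ columns gives $|\ev(\Phi)|\le36n^2(\delta+\beta^2)$. Define, column
by column,
\[
\tilde\Phi=\Phi-(\ev|_\mB)^{-1}\ev(\Phi).
\]
Then $\ev(\tilde\Phi)=0$ and $|\tilde\Phi-\Phi|\le72n^2(\delta+\beta^2)$. In
particular $|\tilde\Phi-\Phi_0|\le1/2$, so we may divide by $\tilde\Phi$. Write
$\tilde\Phi\Psi=\tilde\Phi Z+R$, where the columns of $R$ are in $\mB$ and
$|Z|\le2|\tilde\Phi\Psi|$. Applying $\ev$ gives $\ev(R)=0$, so $R=0$. Put
$\tilde\Psi=\Psi-Z$. Then $\tilde\Phi\tilde\Psi=0$, and the bound follows from
$|Z|\le2|\Phi\Psi|+2|\tilde\Phi-\Phi||\Psi|$ and $|\Psi|\le3n$.
\end{proof}

\section{Nearly Commuting Pairs from Partition}
\label{sec:red}

Fix an instance $c$ of \textsc{Partition} and an integer $N\ge1$. We build
matrices $\Phi,\Psi$ that depend on a small number $s>0$ and on a sign vector
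$\xi$. The signs enter only at order $s^{N+1}$. The product $\Phi\Psi$ has at
most one nonzero entry, which vanishes when $\xi$ is a solution. That entry is
the product of a row and a column of high degree. Additional rows and columns
of degree one force this row and this column to keep their shape, up to scale,
under all perturbations much smaller than $s$. The scale does not matter,
because the system in Lemma~\ref{lem:bilinear} is homogeneous. Homogeneous
systems were used for a similar purpose, to survive limits, in the hardness
proof for orbit closures in \cite{BILPS21}.

Let $\lambda$ be $N$ plus the bit length of $c$. We write $a\lesssim b$ if
$a\le2^{\lambda^C}b$ for an absolute constant $C$. A number is \emph{small} if
it is at most $2^{-\lambda^C}$ for a sufficiently large absolute constant $C$.

\subsection{The polynomial matrices}
\label{ssc:matrices}

With $G$ as in \eqref{def:G}, set
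\[
D=(2N+1)(\mu-1),\quad d=D+N,\quad L=2d+1,\quad h=3k+2,\quad\rho=2h+4 .
\]
Define the $k\times h$ matrix $T_0$ and the $h\times k$ matrix $S_0$ by
\[
T_0(x)=\bbm G(x)&0&I&x^DI&x^de_1\ebm,\qquad
S_0(x)=\big(I;\ x^Ne_1^T;\ 0;\ 0;\ 0\big),
\]
with blocks of sizes $k,1,k,k,1$. Then $T_0S_0=G$. For $\xi\in\{\pm1\}^k$ with
$\xi_1=1$, let
\begin{gather*}
t=s^{d+1}\,\xi^TT_0(x/s),\qquad\sigma=s^{N+1}S_0(x/s)\,\xi,\\
f=\prod_{i=1}^{2L}(x-is),\qquad g=\prod_{j=1}^{L}(y-js).
\end{gather*}
The entries of $t$ and $\sigma$ are polynomials in $x,s$ that are divisible by
$s$. The rows of $T_0$ after the first have degree at most $d-N$, and the
columns of $S_0$ after the first are constant. So the terms that involve
$\xi_2,\ldots,\xi_k$ are divisible by $s^{N+1}$. Put
\[
\Phi_1=\bbm f&t&0&g&0&0\\0&f^2I&0&0&g^2I&f\sigma\\0&0&f&0&0&g\ebm,\qquad
\Psi_1=\bbm g&0&0\\0&g^2I&\sigma\\0&0&g\\-f&-gt&0\\0&-f^2I&0\\0&0&-f\ebm ,
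\]
where $I$ has size $h$. Multiplying out shows that $\Phi_1\Psi_1$ is zero
except for its upper right entry, which is
\begin{equation}\label{eq:corner}
t\sigma=s^{d+N+2}\,\xi^TG(x/s)\,\xi .
\end{equation}

Let $T$ and $S$ be the $k\times\rho$ and $\rho\times k$ matrices that have
$T_0$ and $S_0$ in the second of the six blocks above, and zeros elsewhere.
Then $TS=G$. Both contain an identity block, so there are constant $0/1$
matrices with $TT^-=I$ and $S^-S=I$. The matrices
\[
\Pi_T(x)=I-T^-T(x),\qquad\Pi_S(x)=I-S(x)S^-
\]
have degrees at most $d$ and $N$, and they satisfy $T\Pi_T=0$ and $\Pi_SS=0$.
Consider the grids
\[
\Omega_1=\{1,\ldots,L\}\times\{1,\ldots,L\},\qquad
\Omega_2=\{L+1,\ldots,2L\}\times\{1,\ldots,L\}.
\]
For a point $\omega=(\omega_1,\omega_2)$ of either grid, $f$ and $g$ vanish at
$s\omega$. At $s\omega$, the only possibly nonzero row of $\Phi_1$ is therefore
$s^{d+1}\xi^TT(\omega_1)$, and the only possibly nonzero column of $\Psi_1$ is
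$s^{N+1}S(\omega_1)\xi$. Hence
\begin{equation}\label{eq:grid}
\Pi_S(\omega_1)\Psi_1(s\omega)=0,\qquad\Phi_1(s\omega)\Pi_T(\omega_1)=0 .
\end{equation}

Let $\nu_0=2\rho L^2$, and split $\bbC^{\nu_0}$ into blocks of size $\rho$, one
for each $\omega\in\Omega_1\cup\Omega_2$. We define four constant matrices.
The $\nu_0\times\rho$ matrix $U$ has the blocks $\Pi_S(\omega_1)$ for
$\omega\in\Omega_1$. The $\rho\times\nu_0$ matrix $V$ has the blocks
$\Pi_T(\omega_1)$ for $\omega\in\Omega_2$. The $\nu_0\times\nu_0$ matrices $X$
and $Y$ have the diagonal blocks $\omega_1I$ and $\omega_2I$ respectively. In
addition, $Y$ has the blocks
\[
Y_{\omega,\omega'}=\frac{\Pi_S(\omega_1)\Pi_T(\omega'_1)}{\omega'_1-\omega_1}
\qquad(\omega\in\Omega_1,\ \omega'\in\Omega_2).
\]
All other blocks are zero. Then $[X,Y]+UV=0$. So the matrices
\[
\Lambda_s=\bbm xI-sX&\ yI-sY&\ sU\ebm,\qquad
\Gamma_s=\big(yI-sY;\ -(xI-sX);\ sV\big)
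\]
satisfy $\Lambda_s\Gamma_s=0$. A pair of this form is an ADHM monad; see
\cite{ADHM78} and \cite[Chapter~2]{Nak99}.

We write columns of length $2\nu_0+\rho$ as $z=(z_1;z_2;z_3)$ and rows as
$z'=(z'_1,z'_2,z'_3)$, with parts of sizes $\nu_0,\nu_0,\rho$. Call $z$
\emph{reduced} if $z_2$ does not involve $x$. Call $z'$ \emph{reduced} if
$z'_1$ does not involve $x$.

By \eqref{eq:grid}, each column $z_3$ of $\Psi_1$ extends to a reduced column
$z$ with $\Lambda_sz=0$. We take $z_1,z_2$ to be zero on $\Omega_2$, and we
determine them on $\Omega_1$ by divided differences from
\begin{equation}\label{eq:colext}
(x-s\omega_1)z_{1,\omega}+(y-s\omega_2)z_{2,\omega}=-s\,\Pi_S(\omega_1)z_3 .
\end{equation}
Likewise, each row $z'_3$ of $\Phi_1$ extends to a reduced row $z'$ with
$z'\Gamma_s=0$. Here $z'_1,z'_2$ are zero on $\Omega_1$, and on $\Omega_2$ they
are determined by
\begin{equation}\label{eq:rowext}
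(y-s\omega_2)z'_{1,\omega}-(x-s\omega_1)z'_{2,\omega}
=-s\,z'_3\,\Pi_T(\omega_1).
\end{equation}
The added entries are polynomials in $x,y,s$ that are divisible by $s$. The
supports are disjoint, so $z'z=z'_3z_3$. Denote the extended matrices by
$\hat\Phi_1$ and $\hat\Psi_1$, and define
\[
\Phi(s,\xi)=\bbm\Lambda_s\\\hat\Phi_1\ebm,\qquad
\Psi(s,\xi)=\bbm\Gamma_s&\hat\Psi_1\ebm .
\]
Their product is $\diag(0,\Phi_1\Psi_1)$.

At $s=0$, these are the matrices $\Phi_0,\Psi_0$ of Section~\ref{sec:gp}, up to
one fixed reordering of the inner index, which we suppress. The pair
$(a_v,b_v)$ equals $(1,1)$ for $\nu_0$ labels, $(2L,L)$ for two labels, and
$(4L,2L)$ for $h$ labels. Thus $n=(2\rho+4+8h)L^2$, that is,
\begin{equation}\label{eq:n}
n=n_0(2N+1)^2,\qquad n_0\coloneqq36(k+1)(k^2+k-1)^2 .
\end{equation}
The sizes and degrees of $\Phi(s,\xi)$ and $\Psi(s,\xi)$, and the bit lengths
of their coefficients, are polynomial in $\lambda$. The expression
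\eqref{eq:corner} is divisible by $s^{d+N+2-D}=s^{2N+2}$. So, for $0<s\le1$,
\begin{equation}\label{eq:three}
\begin{gathered}
|\Phi(s,\xi)-\Phi_0|+|\Psi(s,\xi)-\Psi_0|\lesssim s,\qquad
|\Phi(s,\xi)\Psi(s,\xi)|\lesssim s^{2N+2},\\
|\Phi(s,\xi)-\Phi(s,\one)|\lesssim s^{N+1}.
\end{gathered}
\end{equation}

The next lemma shows how $\Lambda\coloneqq\Lambda_1$ and
$\Gamma\coloneqq\Gamma_1$ enforce the bilinear system.

\begin{lemma}\label{lem:kernel}
Let $z$ be a reduced column of degree at most $N$ with $\Lambda z=0$. Let $z'$
be a reduced row of degree at most $d$ with $z'\Gamma=0$. Then there are
$u,w\in\bbC[x,y]^k$ of degree at most $N$ such that
\[
z'z=u^TGw,\qquad|z|\lesssim|w|,\qquad|z'|\lesssim|u| .
\]
\end{lemma}
\begin{proof}
For $\omega\in\Omega_2$, the equation $\Lambda z=0$ reads
$(x-\omega_1)z_{1,\omega}+(y-\omega_2)z_{2,\omega}=0$. Setting $x=\omega_1$
gives $z_{2,\omega}=0$, since $z$ is reduced, and then $z_{1,\omega}=0$. For
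$\omega\in\Omega_1$, the equation now becomes \eqref{eq:colext} with $s=1$.
So $\Pi_S(x)z_3$ vanishes on the grid $\Omega_1$. Its degree is at most
$2N<L$, so it is zero. Hence $z_3=Sw$ with $w=S^-z_3$, which has degree at most
$N$. The parts $z_1,z_2$ are obtained from $z_3$ by divided differences, so
$|z|\lesssim|w|$.

In the same way, $z'_1$ and $z'_2$ vanish on $\Omega_1$, and \eqref{eq:rowext}
holds on $\Omega_2$ with $s=1$. The row $z'_3\Pi_T(x)$ vanishes on $\Omega_2$
and has degree at most $2d<L$, so it is zero. Hence $z'_3=u^TT$ with
$u^T=z'_3T^-$, and $|z'|\lesssim|u|$. The row $x^Du^T$ is a block of $z'_3$,
so $u$ has degree at most $d-D=N$. Finally, $z'z=z'_3z_3=u^TTSw=u^TGw$.
\end{proof}

\subsection{An algorithm for the reduction}

We use the sign vector $\one$, whether or not it is a solution, and we
truncate the series in \eqref{eq:division}.

\begin{alg}\label{alg:red}
(A matrix pair from \textsc{Partition}.)
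\begin{itemize}
\item[Input:] Positive integers $c_1,\ldots,c_k$ and $N$.
\item[Step~1] Form $E=\Phi(s,\one)-\Phi_0$ as in
Section~\ref{ssc:matrices}, with $s$ an indeterminate.
\item[Step~2] For each basis monomial $p$ of $\mB$, compute
\[
A(s)p=\rem_0\sum_{j=0}^{2N+1}(-E\quo_0)^j(xp),\qquad
B(s)p=\rem_0\sum_{j=0}^{2N+1}(-E\quo_0)^j(yp).
\]
\item[Output:] The matrices $A(s),B(s)\in\bbQ[s]^{n\times n}$, with $n$ as in
\eqref{eq:n}.
\end{itemize}
\end{alg}

The algorithm handles polynomials in three variables whose degrees are
polynomial in $\lambda$. Their coefficients have numerators of polynomial bit
length and the common denominator $((2L)!)^{2N+1}$. So it runs in time
polynomial in $\lambda$.

\subsection{Error analysis}

\begin{theorem}\label{thm:gap}
There is an absolute integer constant $C$ such that the output of
Algorithm~\ref{alg:red} has the following properties, for $K=2^{\lambda^C}$ and
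all $0<s\le1/K$.
\begin{enumerate}
\item[(i)] $\|A(s)\|_2\le2$, $\|B(s)\|_2\le2$, and
$\|[A(s),B(s)]\|\le Ks^{2N+2}$.
\item[(ii)] If $c$ has a solution, then $\Delta(A(s),B(s))\le Ks^{N+1}$.
\item[(iii)] If $c$ has no solution, then $\Delta(A(s),B(s))\ge s/K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Phi=\Phi(s,\one)$ and $\Psi=\Psi(s,\one)$. By \eqref{eq:division} and
\eqref{eq:three},
\begin{equation}\label{eq:trunc}
\|A(s)-A_\Phi\|_1+\|B(s)-B_\Phi\|_1\le4|E|^{2N+2}\lesssim s^{2N+2}.
\end{equation}
By \eqref{eq:lip}, the pair $(A(s),B(s))$ is at distance $\lesssim s$ from
$(A_0,B_0)$. Together with Lemma~\ref{lem:comm} and \eqref{eq:three}, this
gives (i).

Let $\xi$ be a solution. Then $\Phi(s,\xi)\Psi(s,\xi)=0$ by \eqref{eq:corner}.
So $A_{\Phi(s,\xi)}$ and $B_{\Phi(s,\xi)}$ commute, by Lemma~\ref{lem:comm}.
Their distance to $(A(s),B(s))$ is $\lesssim s^{N+1}$, by \eqref{eq:lip},
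\eqref{eq:three} and \eqref{eq:trunc}. This gives (ii).

For (iii), suppose $c$ has no solution, and put
\[
\theta=\max\big(s,\ \Delta(A(s),B(s))/s\big).
\]
It suffices to prove $1\lesssim\theta$. Indeed, for large $C$ we then have
$\theta>1/K\ge s$, so the maximum is attained by its second term. We may
assume that $\theta$ is small.

\smallskip\noindent\emph{Step 1: an exact product.}
By \eqref{eq:trunc}, some commuting pair is at distance $\lesssim\theta s$ from
$(A_\Phi,B_\Phi)$. Lemma~\ref{lem:lift} and \eqref{eq:three} give matrices with
$\tilde\Phi\tilde\Psi=0$ and
$|\tilde\Phi-\Phi|+|\tilde\Psi-\Psi|\lesssim\theta s$. Let $\tau$ be the first
row of $\hat\Phi_1$, and let $\zeta$ be the last column of $\hat\Psi_1$. Let
$\tilde\Lambda,\tilde\tau$ be the parts of $\tilde\Phi$ in the positions of
$\Lambda_s,\tau$. Let $\tilde\Gamma,\tilde\zeta$ be the parts of $\tilde\Psi$
in the positions of $\Gamma_s,\zeta$. Then
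\begin{equation}\label{eq:four}
\tilde\Lambda\tilde\Gamma=0,\qquad\tilde\Lambda\tilde\zeta=0,\qquad
\tilde\tau\tilde\Gamma=0,\qquad\tilde\tau\tilde\zeta=0 .
\end{equation}

\smallskip\noindent\emph{Step 2: making $\tilde\tau$ and $\tilde\zeta$ reduced.}
Let $\partial p=(p(x,y)-p(0,y))/x$, so $|\partial p|\le|p|$. Since $\zeta$ is
reduced, $|\partial\tilde\zeta_2|\lesssim\theta s$. The second block of
$\tilde\Gamma$ is $-xI+R$ with $|R|\lesssim s$. By contraction, the equation
\[
\chi=\partial\tilde\zeta_2+\partial(R\chi)
\]
has a solution with $|\chi|\lesssim\theta s$. The column
$\tilde\zeta+\tilde\Gamma\chi$ is then reduced, and we use it in place of
$\tilde\zeta$. The first block of $\tilde\Lambda$ is $xI+R'$ with
$|R'|\lesssim s$. We solve $\chi'=\partial\tilde\tau_1-\partial(\chi'R')$ and
replace $\tilde\tau$ by the reduced row $\tilde\tau-\chi'\tilde\Lambda$. The
equations \eqref{eq:four} are preserved, and so is the estimate
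$|\tilde\zeta-\zeta|+|\tilde\tau-\tau|\lesssim\theta s$.

\smallskip\noindent\emph{Step 3: rescaling.}
For a matrix $Z$ over $\mW$, write $Z^\sharp(x,y)=Z(sx,sy)$. This operation
preserves products, and $|Z^\sharp|\le|Z|$. The terms of $Z^\sharp$ of degree
greater than $j$ have total norm at most $s^{j+1}|Z|$. Since
$\Lambda_s^\sharp=s\Lambda$ and $\Gamma_s^\sharp=s\Gamma$, we have
\begin{equation}\label{eq:low}
|s^{-1}\tilde\Lambda^\sharp-\Lambda|+|s^{-1}\tilde\Gamma^\sharp-\Gamma|
\lesssim\theta .
\end{equation}
Let $z$ be the part of $\tilde\zeta^\sharp$ of degree at most $N$. Let $z'$ be
the part of $\tilde\tau^\sharp$ of degree at most $d$. Both are reduced.

The column $\tilde\zeta$ is at distance $\lesssim s$ from a column of $\Psi_0$
whose nonzero entries are $y^L$ and $-x^{2L}$. As $L\ge d+2\ge N+2$, we get
$|\tilde\zeta^\sharp-z|\lesssim s^{N+2}$. One entry of $\zeta$ equals $sx^N$.
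The coefficient of $x^N$ in that entry of $\tilde\zeta$ has modulus at least
$s/2$, because $\theta$ is small. So $|z|\ge s^{N+1}/2$. The same argument
applies to $\tilde\tau$ with $d$ in place of $N$, since one entry of $\tau$
equals $sx^d$. Thus $z\ne0$, $z'\ne0$, and
\[
|\tilde\zeta^\sharp-z|\lesssim s|z|,\qquad
|\tilde\tau^\sharp-z'|\lesssim s|z'| .
\]
Combining this with \eqref{eq:four}, \eqref{eq:low} and $s\le\theta$ gives
\begin{equation}\label{eq:approx}
|\Lambda z|\lesssim\theta|z|,\qquad|z'\Gamma|\lesssim\theta|z'|,\qquad
|z'z|\lesssim\theta|z'||z| .
\end{equation}

\smallskip\noindent\emph{Step 4: the bilinear system.}
Multiplication by $\Lambda$ is a linear map on the reduced columns of degree at
most $N$. In the monomial bases, its matrix is rational, with size and bit
length polynomial in $\lambda$. Apply Cramer's rule to a maximal nonsingular
submatrix. It shows that $\Lambda z$ has a preimage of norm
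$\lesssim|\Lambda z|$ in the same space. So there is a reduced column $\bar z$
of degree at most $N$ with $\Lambda\bar z=0$ and
$|z-\bar z|\lesssim\theta|z|$. Similarly, there is a reduced row $\bar z'$ of
degree at most $d$ with $\bar z'\Gamma=0$ and $|z'-\bar z'|\lesssim\theta|z'|$.
Since $\theta$ is small, $|z|\le2|\bar z|$ and $|z'|\le2|\bar z'|$. Let $u,w$
be given by Lemma~\ref{lem:kernel} for $\bar z,\bar z'$. They are nonzero, and
by \eqref{eq:approx},
\[
|u^TGw|=|\bar z'\bar z|\lesssim\theta|z'||z|\lesssim\theta|u||w| .
\]
Lemma~\ref{lem:bilinear} gives $|u||w|\lesssim|u^TGw|$. Therefore
$1\lesssim\theta$.
\end{proof}

\section{Lower Bounds for Low Rank Approximations}
\label{sec:low}

\subsection{Hardness for every exponent}

Recall that the trailing dimensions $n_3,\ldots,n_m\ge2$ are fixed, with
$n_3\cdots n_m\ge3$.

\begin{theorem}\label{thm:main}
Fix an integer $\kappa\ge1$ and a number $0<\eta<1/2$, and let
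$\alpha_n=n^{-1/2+\eta}$. Given $A,B\in\bbQ^{n\times n}$ with
$\|A\|_2,\|B\|_2\le2$ and a rational number $0<\eps\le2^{-n^\kappa}$, it is
NP-hard to distinguish the following two cases:
\begin{enumerate}
\item[(i)] both $\dist_n\mF(A,B)$ and $\Delta(A,B)$ are less than $\eps$;
\item[(ii)] both are greater than $2^{n^\kappa}\eps^{\alpha_n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given an instance $c$, choose an integer $N\ge(6\sqrt{n_0})^{1/(2\eta)}$ that
is polynomially bounded in $k$. By \eqref{eq:n}, we have $n\ge N^2$ and
$\sqrt n\le2\sqrt{n_0}(N+1)$. So
\[
\alpha_n(N+1)\ge\frac{N^{2\eta}}{2\sqrt{n_0}}\ge3 .
\]
Run Algorithm~\ref{alg:red}. With $K$ as in Theorem~\ref{thm:gap}, put
\[
s=\frac{1}{7K\,2^{n^\kappa}},\qquad\eps=7Ks^{N+1},\qquad
(A,B)=(A(s),B(s)).
\]
These data are computed in polynomial time, and $\eps\le2^{-n^\kappa}$. If $c$
has a solution, then (i) holds, by Theorem~\ref{thm:gap} and
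Lemma~\ref{lem:tensor}. Otherwise both distances are at least $s/(6K)$, by the
same results. Since $\alpha_n\le1$,
\begin{equation}\label{eq:sep}
2^{n^\kappa}\eps^{\alpha_n}\le2^{n^\kappa}\,7Ks^3=s^2<\frac{s}{6K}.
\end{equation}
So (ii) holds.
\end{proof}

\begin{corollary}\label{cor:search}
Let $\kappa,\eta,A,B,\eps$ be as in Theorem~\ref{thm:main}. Unless
$\mathrm{P}=\mathrm{NP}$, there is no polynomial time algorithm that, given
$\mF=\mF(A,B)$ and $\eps>\dist_n(\mF)$, outputs a tensor $\mX$ of rank at most
$n$ with $\|\mF-\mX\|\le2^{n^\kappa}\eps^{\alpha_n}$. The same is true with
$\alpha_n$ replaced by any fixed $\alpha>0$.
\end{corollary}
\begin{proof}
Run such an algorithm on the instance above, and stop it when its time bound
is reached. By \eqref{eq:sep}, it outputs a tensor of rank at most $n$ with
error less than $s/(6K)$ if and only if $c$ has a solution. For fixed $\alpha$,
take $N$ large enough that $\alpha_n\le\alpha$.
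\end{proof}

These tensors lie in the setting of \cite[Theorem~5.2]{NWZ}. The rank $r=n$ is
in the allowed range. The coefficient matrices of the least squares problems
for the generating matrices contain $I$ as a submatrix, so their singular
values are at least $1$. The remaining nondegeneracy conditions hold for a
dense set of decomposing vectors. Hence, whenever $\eps>\dist_n(\mF)$, some
tensor within $\eps$ of $\mF$ satisfies all four conditions. There is no
conflict with that theorem, whose constant and threshold on $\eps$ depend on
the tensor. Corollary~\ref{cor:search} shows that, unless
$\mathrm{P}=\mathrm{NP}$, no efficient method can replace them by
$2^{n^\kappa}$ and $2^{-n^\kappa}$.

\subsection{The best constant depending on the dimension}

Say that a function $C(n)$ is \emph{attainable} if there is a polynomial time
algorithm with the following property. Given
$\mF\in\bbQ^{n\times n\times3}$ and a rational $\eps>\dist_n(\mF)$, it outputs
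a tensor $\mX$ of rank at most $n$ with $\|\mF-\mX\|\le C(n)\eps$. Let
$\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{\ell^\gamma})$, where
$\ell$ is the input length. The upper bound below is a routine use of real
algebraic geometry. It shows that the lower bound has the right form.

\begin{theorem}\label{thm:double}
The function $2^{2^{n^3}}$ is attainable. If
$\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is $\gamma>0$ such that
$2^{2^{n^\gamma}}$ is not attainable, even for the tensors $\mF(A,B)$ with
$\|A\|_2,\|B\|_2\le2$.
\end{theorem}
\begin{proof}
Let $\ell$ be the input length, so $\|\mF\|\le2^\ell$ and $\eps\ge2^{-\ell}$.
If $2\ell\le2^{n^3}$, output $\mX=0$. Otherwise, consider
$\eps^2-\|\mF-\mX\|^2$ as a function of the real and imaginary parts of the
decomposing vectors of $\mX$. After clearing denominators, it is an integer
polynomial $p$ of degree $6$ in $j=O(n^2)$ variables, and it takes a positive
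value. We use two facts from \cite{BPR96} about integer polynomials of bounded
degree in $j$ variables, with coefficients of $b$ bits. First, a nonempty set
$\{p>0\}$ contains a rational point of bit length $b\,2^{O(j)}$. Second, the
feasibility of $O(j)$ polynomial inequalities is decidable in time
$b^{O(1)}j^{O(j)}$.

By the first fact, the set $\{p\ge2^{-M}\}$ meets the box $[-2^M,2^M]^j$, for
an explicit $M=\ell^{O(1)}2^{O(j)}$. Using the second fact, bisect the box
repeatedly, always keeping a half that meets this set. Once all sides are at
most $2^{-C'M}$, for a large absolute constant $C'$, the center satisfies
$p>0$. It gives a tensor with error less than $\eps$. The time is
$\ell^{O(1)}2^{O(n^2\log(2n))}$, which is polynomial in $\ell$ because
$2\ell>2^{n^3}$.

Now suppose $2^{2^{n^\gamma}}$ is attainable on the tensors $\mF(A,B)$ for
every rational $\gamma>0$. Take an instance $c$ of bit length $\ell$, and run
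Algorithm~\ref{alg:red} with $N=1$. Then $n=O(\ell^5)$. Put
\[
C_1=2^{2^{\lceil n^\gamma\rceil}},\qquad s=\frac1{43K^2C_1},\qquad
\eps=7Ks^2 .
\]
Then $C_1\eps<s/(6K)$. As in Corollary~\ref{cor:search}, one run of the
algorithm on $\mF(A(s),B(s))$ and $\eps$ decides whether $c$ has a solution.
The time is $2^{O(\ell^{5\gamma})}$. Since $\gamma$ is arbitrary and
\textsc{Partition} is NP-complete, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{proof}

\section{Examples}
\label{sec:ex}

The first two examples need no complexity assumption. They come from the
instance $k=1$, $c_1=1$, which has no solution.

\begin{exmp}\label{ex:comm}
Fix $N\ge1$, so that $n=72(2N+1)^2$. By Theorem~\ref{thm:gap} and
Lemma~\ref{lem:tensor}, the pair $(A,B)=(A(s),B(s))$ satisfies
\[
\|[A,B]\|\le Ks^{2N+2},\qquad\Delta(A,B)\ge\frac sK,\qquad
\dist_n\mF(A,B)\ge\frac s{6K}
\]
for all $0<s\le1/K$. Suppose $\Delta(A,B)$ or $\dist_n\mF(A,B)$ is at most
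$C\|[A,B]\|^\alpha$ for all $n\times n$ pairs of spectral norm at most $2$,
where $C$ may depend on $n$ in any way. Letting $s\to0$ gives
\[
\alpha\le\frac1{2N+2}<\sqrt{\frac{72}n}.
\]
So the commutator of the generating matrices gives no error estimate with an
exponent independent of $n$.
\end{exmp}

\begin{exmp}
In \cite{NWZ}, an unknown rank is estimated from the most square flattening.
Take the pair of Example~\ref{ex:comm} and the $n\times n\times2\times2$ tensor
$\mF(A,B)$. Its two $2n\times2n$ flattenings are
\[
\bbm I&B\\A&AB\ebm=\bbm I\\A\ebm\bbm I&B\ebm,\qquad
\bbm I&A\\B&AB\ebm=\bbm I\\B\ebm\bbm I&A\ebm+\bbm0&0\\0&[A,B]\ebm .
\]
Each of the other flattenings has at most $n$ rows or at most $n$ columns. So
every flattening is within $Ks^{2N+2}$ of a matrix of rank at most $n$. Yet the
tensor is at distance at least $s/(6K)$ from every tensor of rank at most $n$.
\end{exmp}

\begin{exmp}
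The tangent cone of the commuting variety at $(A_0,B_0)$ consists of the limits
of $s_j^{-1}(A^{(j)}-A_0,\,B^{(j)}-B_0)$, where $s_j\downarrow0$ and each pair
$(A^{(j)},B^{(j)})$ commutes. Take any instance $c$ and $N=1$, and write
\[
A(s)=A_0+sA_1+O(s^2),\qquad B(s)=B_0+sB_1+O(s^2).
\]
By Theorem~\ref{thm:gap}, $\Delta(A_0+sA_1,B_0+sB_1)$ is $O(s^2)$ if $c$ has a
solution, and it is at least $s/K-O(s^2)$ otherwise. So $(A_1,B_1)$ lies in the
tangent cone exactly when $c$ has a solution. Membership in this cone is
therefore NP-hard, even at pairs of $0/1$ shift matrices. An earlier sign that
infinitesimal deformations of commuting pairs are complicated is the
reducibility of their jet schemes for large $n$ \cite{SS09}.
\end{exmp}

\section{Conclusions}
\label{sec:con}

We have shown that the quasi-optimality bound of \cite{NWZ} cannot be made
uniform with a constant $2^{\mathrm{poly}(n)}$ by any polynomial time method,
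unless $\mathrm{P}=\mathrm{NP}$. This is so for three slices, one of which is
the identity, and it remains so when the optimal error is raised to the power
$n^{-1/2+\eta}$. If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the best
attainable constant has the form $2^{2^{n^{\Theta(1)}}}$.

These are worst case results. The hard tensors have exponentially small
optimal errors and lie close to a very degenerate tensor, and the output is
required to have rank at most $n$. A polynomially larger output rank makes
relative error approximation tractable \cite{SWZ19}. We have not proved that
the exponent $n^{-1/2}$ is the threshold, that is, that an exponent of this
order can be achieved efficiently with a constant $2^{\mathrm{poly}(n)}$.

\end{document}
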